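\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress,square]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nei}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\vol}{vol}

\title{Random feature approximation by comparing two volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide layers of randomly wired neurons, whether dense or sparse, behave like
kernel machines. Harris (2019) quantified this for bounded features with a
Lipschitz nonlinearity, bounding the kernel error uniformly over a compact
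set of inputs. We give a two-step proof of that theorem. A fixed small ball
is unlikely to contain a large error, by Hoeffding's inequality. But a large
error, if there is one, lies in every such ball with a nearby center.
Integrating over the center finishes the proof. No net, chaining, tail bound
for a Lipschitz constant, or optimization of a radius is needed. The
resulting bound is stronger than the original and requires only a first
moment of the weights. We also correct two slips in the printed statement and
show that both corrections are necessary.
\end{abstract}

\section{Introduction}

Random features connect finite neural networks to kernel methods
\citep{rahimi}. Harris \citep{harris} used this connection to study sparsely
wired circuits such as the cerebellum and mushroom body, and observed that
their kernels are additive. The theorem supporting that picture
\citep[Theorem~1]{harris} says that a network of moderate width matches its
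kernel at all pairs of inputs at once. For a single pair this is just
Hoeffding's inequality, so the work lies in making the bound uniform.

Several routes to uniformity have been taken. Rahimi and Recht \citep{rahimi}
control Fourier features on a finite net, bound the random Lipschitz constant
of the error with Markov's inequality, and tune the net to balance the two
failure probabilities. Sutherland and Schneider \citep{sutherland} sharpened
this argument, and Harris extended it to Lipschitz nonlinearities. Chaining
gives optimal rates in the Fourier case, using heavier tools
\citep{sriperumbudur,szabo}. Closest to our approach is that of Schellekens
and Jacques \citep{schellekens}, who treat periodic features by combining
covering numbers with a bound on the \emph{average} local oscillation.

Here, we prove Harris's theorem from Hoeffding's inequality and one exchange
of integrals. Both ideas that we use are classical. Replacing a function by
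its supremum over a small ball is the device behind Wald's consistency proof
\citep{wald} and bracketing \citep[Section~19.2]{vaart}. Bounding a supremum
by integrating over the region where it is nearly attained goes back at least
to Salem and Zygmund \citep{salem}, and a similar volume ratio drives the
analysis of universal portfolios by Blum and Kalai \citep{blum}. Our
contribution is the short proof that results from putting the two together.

\section{Background: Features and their kernels}
\label{sec:background}

We keep the notation of \citep{harris}. Inputs lie in a nonempty compact set
$\X\subset\R^l$ with Euclidean diameter $\Delta$. A random feature is a
function $\phi(\x)=h(\w^\intercal\x-b)$, where $(\w,b)$ has distribution
$\mu$ and $h$ is $L$-Lipschitz. Features are bounded on $\X$ by a constant
$\kappa>0$. A network of $m$ independent copies $\phi_1,\dots,\phi_m$ has
empirical and limiting kernels
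\[
  \hat k(\x,\x')=\frac1m\sum_{i=1}^m\phi_i(\x)\phi_i(\x'),
  \qquad
  k(\x,\x')=\E\,\phi(\x)\phi(\x').
\]
The quantity of interest is the failure probability
\[
  p=\Pr\Big[\sup_{\x,\x'\in\X}|\hat k(\x,\x')-k(\x,\x')|>\epsilon\Big].
\]
Harris's theorem, in the form that its proof supports, is that
\begin{equation}
  \label{eq:harris}
  p\le 2^8A^2\exp\left(\frac{-m\epsilon^2}{4(2l+2)\kappa^4}\right)
  \quad\text{whenever}\quad
  A:=\frac{\kappa L\Delta\sqrt{\E\|\w\|^2+3(\E\|\w\|)^2}}{\epsilon}>1 .
\end{equation}
It is stated for $\mu$ with finite second moments and $0\in\X$.

The printed statement differs from \eqref{eq:harris} in two ways. Its
exponent has $\kappa^2$ in place of $\kappa^4$, although the Hoeffding step
in \citep{harris} yields $\kappa^4$. It also omits the condition $A>1$, which
is assumed at the end of that proof. Either change makes the statement false
(Appendix~\ref{app:tests}). We prove \eqref{eq:harris} for every $\kappa$,
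and we recover the printed exponent as well when $\kappa\le3/2$. That range
includes $\tanh$, the logistic function, and $\sqrt2\cos$.

\section{Uniform approximation of dense and sparse kernels}
\label{sec:sparse}

Sparse connectivity is one particular choice of $\mu$. In the model of
\citep{harris}, a neuron draws a degree $d$ from a distribution $D$, then a
uniformly random set $\Nei\subseteq[l]$ of $d$ inputs. Its weights on $\Nei$
and its bias follow a distribution $\mu|d$ on $\R^{d+1}$, and its other
weights are zero. Let $k_d$ be the kernel induced by $\mu|d$. Conditioning on
$d$ and $\Nei$ gives Harris's additive formula
\begin{equation}
  \label{eq:additive}
  k(\x,\x')=\sum_d D(d)\binom{l}{d}^{-1}
  \sum_{|\Nei|=d}k_d(\x_\Nei,\x'_\Nei)
  =:k_D^{\mathrm{dist}}(\x,\x').
\end{equation}
One result therefore covers dense and sparse networks alike.

\medskip\noindent
{\bf Claim }{\it
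With probability at least $1-\delta$, the network approximates its kernel
uniformly to error $\epsilon$ once
\begin{equation}
  \label{eq:width}
  m\ge\frac{4\kappa^4}{\epsilon^2}
  \left[2l\log\left(1+\frac{16\kappa L\Delta\,\E\|\w\|}{\epsilon}\right)
  +\log\frac2\delta\right]
\end{equation}
(see Appendix~\ref{app:proof} for the formal statement and complete proof).}

\section{Advantages of comparing volumes}

\subsection{Simplicity: fewer steps}

\paragraph{One kind of failure}
The proofs in \citep{rahimi,sutherland,harris} can fail in two ways: the
error may be large on the net, or the sampled network may be too steep
between net points. The second possibility calls for a second-moment
calculation, Markov's inequality, and a radius that balances the two risks.
We apply Hoeffding's inequality directly to the supremum of
$\phi(\x)\phi(\x')$ over a ball. That supremum is bounded by $\kappa^2$
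however large the weights are, so steepness matters only through an
expectation. The radius is fixed at the outset and does not depend on $m$.

\paragraph{No cover}
The shortest alternative that we know is to adapt textbook bracketing
\citep[Example~19.7]{vaart}. It shares our first step, but then needs a
covering lemma: choose a maximal separated set, show that its balls cover,
show that the half-size balls are disjoint, and count them by volume. A union
bound follows. Our second step replaces both the lemma and that union bound
with the single line \eqref{eq:volume}.

\subsection{Strength: moments and confidence}

The weights need only a first moment, the biases need none, and $\X$ need not
contain the origin. Moreover, solving \eqref{eq:harris} for $m$ multiplies
$\log(1/\delta)$ by the dimension, whereas in \eqref{eq:width} the dimension
and the confidence appear in separate terms. Bounds of this shape were
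already known for Fourier and periodic features
\citep{sriperumbudur,schellekens}.

\section{Discussion}

The width needed by a random feature network can be read from the ratio of
two volumes. One is that of a ball containing all input pairs. The other is
that of a ball over which a product of features varies by at most
$\epsilon/4$ on average. The wiring affects this ratio only through
$\E\|\w\|$, so sparsity requires no separate analysis.

\paragraph{Limitations}
Like Harris's proof, ours works at a single scale. It keeps the factor
$\log(1/\epsilon)$ that chaining removes for Fourier features
\citep{sriperumbudur}. It also uses the ambient dimension $l$, whereas
covering numbers can exploit low-dimensional structure in $\X$
\citep{schellekens}.

\newpage
\appendix
\noindent{\Large\bf Appendices}

\medskip\noindent{\bf Table of contents}
\begin{itemize}
\item Appendix~\ref{app:tests}: Examples showing that the corrections are needed
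\item Appendix~\ref{app:proof}: The theorem, its corollaries, and their proofs
\end{itemize}

\section{Test cases for the printed statement}
\label{app:tests}

Both examples take $l=m=1$ and satisfy every printed hypothesis of
\citep[Theorem~1]{harris}. They are not used in our proof.

\paragraph{The power of $\kappa$}
Let $\X=[0,1]$, $h(t)=ct$ with $c>0$, $b=0$, and $\epsilon=c^2/4$, with $w$
uniform on $\{0,1\}$. Then $\kappa=L=c$ and $A^2=20$. Since $k(1,1)=c^2/2$
while $\hat k(1,1)\in\{0,c^2\}$, we have $p=1$. The printed bound on $p$ is
$5120\,e^{-c^2/256}$, which is below $10^{-3}$ for $c=64$.

\paragraph{The condition on $A$}
Let $\X=\{0\}$, $h(t)=t$, $w=1$, and $\epsilon=1/4$, with $b$ uniform on
$\{0,1\}$. Here $\kappa=1$, so its power is irrelevant. The error is always
$1/2$, hence $p=1$. However, $A=0$ and the printed bound is zero.

\section{Uniform approximation results}
\label{app:proof}

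The only probability estimate that we use is Hoeffding's inequality
\citep[Theorem~2]{hoeffding}: for i.i.d.\ random variables
$Y_1,\dots,Y_m\in[-a,a]$ and $t>0$,
\[
  \Pr\Big[\frac1m\sum_{i=1}^m Y_i-\E Y_1\ge t\Big]
  \le\exp\left(\frac{-mt^2}{2a^2}\right).
\]
We state the theorem, draw its consequences, and close with its proof.

\begin{theorem}[Uniform approximation with Lipschitz features]
\label{thm:main}
Let $\X\subset\R^l$ be nonempty and compact with diameter $\Delta$. Let
$\phi(\x)=h(\w^\intercal\x-b)$, where $h$ is $L$-Lipschitz and
$\E\|\w\|<\infty$. Suppose that for each $\x\in\X$ we have
$|\phi(\x)|\le\kappa$ almost surely. Then for all $m\ge1$ and $\epsilon>0$,
\[
  p=\Pr\Big[\sup_{\X\times\X}|\hat k-k|>\epsilon\Big]
  \le 2\left(1+\frac{16\kappa L\Delta\,\E\|\w\|}{\epsilon}\right)^{2l}
  \exp\left(\frac{-9m\epsilon^2}{32\kappa^4}\right).
\]
\end{theorem}

\paragraph{Sample complexity}
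Since $32/9<4$, condition \eqref{eq:width} makes the right-hand side at most
$\delta$. This proves the Claim.

\begin{corollary}[Harris's bound]
\label{cor:harris}
If also $\E\|\w\|^2<\infty$, then
\[
  p\le162\max(1,A)^2\exp\left(\frac{-9m\epsilon^2}{32\,l\,\kappa^4}\right).
\]
In particular, \eqref{eq:harris} holds. For $\kappa\le3/2$, it also holds
with $\kappa^2$ in place of $\kappa^4$.
\end{corollary}

\begin{proof}
Because $\E\|\w\|^2\ge(\E\|\w\|)^2$, the base of the power in
Theorem~\ref{thm:main} is at most $1+8A\le9\max(1,A)$. Now use
$p\le p^{1/l}$. The last two assertions follow from $162<2^8$ and
$\frac{9}{32l}\ge\frac{(3/2)^2}{4(2l+2)}$.
\end{proof}

\begin{corollary}[Sparse features]
\label{cor:sparse}
In the model of Section~\ref{sec:sparse}, suppose that the hypotheses of
Theorem~\ref{thm:main} or Corollary~\ref{cor:harris} hold conditionally on
each degree and neighborhood. Then the corresponding bound holds with
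$k=k_D^{\mathrm{dist}}$.
\end{corollary}

\begin{proof}
Almost sure bounds and finiteness of moments pass to finite mixtures, and
\eqref{eq:additive} identifies the kernel.
\end{proof}

\paragraph{Differences of convention}
The sparse result \citep[Corollary~2]{harris} uses the letter $\kappa$ for a
bound on $|\phi|^2$. Call that bound $K$. Setting $\kappa=\sqrt K$ in
\eqref{eq:harris} gives exactly the exponent printed there, and a prefactor
with $\sqrt K$ in place of $K$. This is at least as strong when $K\ge1$. For
small $K$ the printed prefactor needs this correction: in the first example
of Appendix~\ref{app:tests} it equals $5120c^2$, which tends to zero with $c$
although $p=1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Give pairs $\xi=(\x,\x')\in\R^{2l}$ the norm $\|\xi\|_+=\|\x\|+\|\x'\|$, with
open balls $B(\xi,r)$, and put $f(\xi)=\phi(\x)\phi(\x')$. Almost
surely,\footnote{The bound $|\phi|\le\kappa$ holds almost surely on a
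countable dense subset of $\X$, hence on all of $\X$ by continuity.
Measurability is also immediate. Below, $F$ is a supremum of continuous
functions of $(\w,b)$. The set of (sample, $\z$) with $\z$ bad is the union
over $\xi\in\X^2$ of the open sets
$\{|\hat k(\xi)-k(\xi)|>\epsilon\}\times B(\xi,r)$.}
for all $\xi$ and $\eta=(\y,\y')$ in $\X^2$, we have $|f(\xi)|\le\kappa^2$ and
\begin{equation}
  \label{eq:lip}
  |f(\xi)-f(\eta)|
  \le\kappa|\phi(\x)-\phi(\y)|+\kappa|\phi(\x')-\phi(\y')|
  \le\kappa L\|\w\|\,\|\xi-\eta\|_+ .
\end{equation}
Set $r=\epsilon/(8\kappa L\,\E\|\w\|)$. (If the denominator vanishes, take
any $r>0$ and let $r\to\infty$ at the end.) Call a point $\z\in\R^{2l}$
\emph{bad} if $|\hat k-k|>\epsilon$ somewhere in $\X^2\cap B(\z,r)$.

\medskip\noindent
\emph{Step 1: A fixed point is rarely bad.}
Fix $\z$ and let $C=\X^2\cap B(\z,r)$, which we may assume is nonempty. Let
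$F=\sup_C f$, and let $F_i$ be the same quantity for the $i$th feature. The
$F_i$ are i.i.d.\ and lie in $[-\kappa^2,\kappa^2]$. For every $\xi\in C$,
\eqref{eq:lip} gives $F-2r\kappa L\|\w\|\le f(\xi)\le F$, and therefore
\[
  \hat k(\xi)-k(\xi)\le\frac1m\sum_{i=1}^mF_i-\E F+\frac\epsilon4 .
\]
The right-hand side does not depend on $\xi$. By Hoeffding's inequality, it
exceeds $\epsilon$ with probability at most
$q=\exp(-9m\epsilon^2/(32\kappa^4))$. The same holds for $-f$, so
$\Pr[\z\text{ is bad}]\le2q$.

\medskip\noindent
\emph{Step 2: One large error makes a whole ball bad.}
If $|\hat k(\xi)-k(\xi)|>\epsilon$ for some $\xi\in\X^2$, then every point of
$B(\xi,r)$ is bad. On the other hand, for a fixed $\xi_0\in\X^2$, all bad
points lie in $B(\xi_0,2\Delta+r)$. By Fubini's theorem,
\begin{equation}
  \label{eq:volume}
  p\,\vol B(0,r)\le\E\vol\{\text{bad points}\}
  =\int\Pr[\z\text{ is bad}]\,\mathrm{d}\z
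  \le2q\,\vol B(0,2\Delta+r).
\end{equation}
The ratio of the two volumes is $(1+2\Delta/r)^{2l}$, which gives the
theorem.
\end{proof}

\end{document}
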